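# Comparing First-Visit and Every-Visit Monte Carlo by Symmetry and Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing and accumulating eligibility traces correspond to two Monte Carlo methods, first-visit and every-visit. Singh and Sutton (1996) showed that only the first is unbiased, found the exact bias of the second, and showed that the second is at least as good in variance and mean squared error after one trial but no better in the long run. In this paper we give a short, self-contained proof of the whole comparison. First, we obtain the bias by marking one visit at random, which cuts $n$ trials into $n+1$ pieces with exchangeable loop counts. We then obtain the long-run result from the inequality $(1+u)^{-2}\ge 1-2u$. No combinatorial recursion, Taylor expansion, or limit theorem is needed. The argument also bounds the length of the long run: if a state is revisited with probability $p>0$, then $2/p+19$ trials suffice, for any rewards of finite variance.

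**Keywords:** reinforcement learning, eligibility trace, Monte Carlo method, Markov chain, ratio estimator, exchangeability

## 1. First Visits and Repeated Visits

A state that occurs several times in one trial can be treated in two ways. A Monte Carlo (MC) method can learn only from the reward following the *first* visit, or it can learn from the reward following *every* visit. The second choice yields more samples, but the samples overlap, and their number depends on the outcome of the trial. It is therefore not obvious which makes better use of the data.

Singh and Sutton (1996) identified these two methods with the replace-trace and accumulate-trace forms of TD(1). Their main result, stated in parts as their Theorems 6–10, is a statistical comparison of the two. It culminates in the *crossover* theorem: although every-visit MC starts out ahead, its variance and mean squared error (MSE) are eventually at least those of first-visit MC. Two steps of their proof are laborious. The exact bias is found by solving a recursion for a sum of squares over the compositions of an integer. The crossover, following an idea of Jaakkola, is found by expanding the squared estimate in an infinite Taylor series, computing the leading moments, and estimating mixed moments of all higher orders.[1]

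Several authors have returned to the comparison. Zazanis (2007) used regenerative analysis to show that, for mean passage times, the two asymptotic variances are in the ratio $1+p$, where $p$ is the probability of a revisit. Bouzebda and Trevezas (2026), who also review related work of Mou and Qian, ordered the variances of the Gaussian limits for general weightings of the visits, using a coupling at a marked visit. Grünewälder and Obermayer (2009) gave conditions under which first-visit MC is best among unbiased estimators, a class that in general excludes every-visit MC.

The shortest route we know from this literature to the crossover theorem begins by computing a one-trial second moment. It then applies the central limit theorem, the law of large numbers, and Slutsky's lemma, and finally uses Fatou's lemma to pass from the limiting distribution to the actual variances. It gives no bound on the number of trials. Nor does it give the exact bias, for which we know of no earlier proof but the original.

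The idea of our proof is to deal directly with the source of both difficulties, the random denominator of the every-visit estimate. For the bias, we need only notice that the denominator is a *symmetric* function of certain counts. For the crossover, we need only notice that its inverse square is *convex*, so that one tangent line does the work of all the limit theorems. The ingredients are classical. The symmetry is a discrete form of the exchangeability of random spacings on a circle (see Feller, 1971, Chapter I). The centering of the ratio is standard in regenerative simulation and survey sampling (e.g., Crane & Iglehart, 1975; David & Sukhatme, 1974). The factor $1+p$ is explicit in Zazanis's work and implicit in Singh and Sutton's appendix.

The next section defines the two estimates, and Section 3 contains the complete proof. The Appendix derives some further consequences, none of which is needed for Singh and Sutton's result.

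## 2. Monte Carlo Prediction Methods

We consider an undiscounted Markov chain that reaches a terminal state $T$ with probability one. Each transition emits a reward whose distribution depends only on that transition. Fix a state $s$. Its *value*, $V$, is the expected total reward from $s$ until termination. Neither method uses anything that precedes the first visit to $s$, so we take the data to be $n\ge1$ independent trials starting in $s$.

### 2.1. Loops and Returns

Following Singh and Sutton, we cut each trial at its visits to $s$. This gives some number $k$ of *loops* from $s$ back to $s$, followed by a final passage to $T$. Let $p<1$ be the probability of returning to $s$, and let $q=1-p$. (These are their $P_s$ and $P_T$.) The chain starts afresh at each visit, so $\Pr(k=j)=qp^j$ for $j\ge0$. Writing $K=k+1$ for the number of visits, we have

$$E\{k\}=\frac pq,\qquad Var(k)=\frac p{q^2},\qquad E\{K\}=\frac1q,\qquad E\{K^2\}=\frac{1+p}{q^2}.$$

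For the same reason, given $k$, the total rewards $r_1,\dots,r_k$ of the loops and the total reward $r_T$ of the final passage are independent, with distributions that do not depend on $k$. The loop rewards are copies of one random variable $r_s$, taken to be $0$ if $p=0$. Let $R_s=E\{r_s\}$ and $R_T=E\{r_T\}$. As in the original analysis, $Var(r_s)$ and $Var(r_T)$ are taken to be finite.

The *return* from the $j^{th}$ visit is

$$G_j=r_j+\cdots+r_k+r_T,\qquad 1\le j\le K.$$

Indexing the trials by $i$, the first-visit and every-visit estimates are

$$V_n^F=\frac1n\sum_{i=1}^n G_1^i
\qquad\text{and}\qquad
V_n^E=\frac{\sum_{i=1}^n\sum_{j=1}^{K_i}G_j^i}{\sum_{i=1}^nK_i}.$$

The bias of an estimate is $V$ minus its expected value, and $MSE=Bias^2+Var$.

### 2.2. A Simple Example

Suppose that each loop pays 1, the final passage pays 0, and we observe the two trials $s,s,T$ and $s,T$. The first-visit estimate is $\frac12$, because one loop is shared between two trials. The every-visit estimate is $\frac13$. To interpret this, mark one of the three visits at random. The loop then lies before the mark in the same trial, after the mark in the same trial, or in the other trial. Each case has probability $\frac13$, and only in the second does the loop count toward the marked return. We show below that this is the general pattern: on average, every-visit MC shares the loops among $n+1$ places rather than $n$.

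## 3. Analytic Comparison of the Two Methods

In this section we prove the bias results and then the variance and MSE results. For completeness we begin with the one other property by which Singh and Sutton distinguish the methods, the relationship to maximum likelihood (ML). Table 1 matches our statements with theirs.

### 3.1. Relationship to the ML Estimate

From the $n$ trials starting in $s$, form the model whose transition probabilities are the observed frequencies and whose expected rewards are the observed averages. This model is finite, and $T$ can be reached from each of its states. Its value function $W$ is therefore finite and satisfies Bellman's equation, with $W(T)=0$. The *reduced-ML estimate* is $W(s)$.

THEOREM 1: *For every set of trials, $W(s)=V_n^F$.*

**Proof:** Bellman's equation at a state $x$ says that the errors $r+W(x')-W(x)$ sum to zero over the observed transitions $x\to x'$ out of $x$, where $r$ is the observed reward. Hence they sum to zero over all observed transitions. Taken trial by trial, the same sum telescopes to $\sum_i G_1^i-nW(s)$.[2] ■

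### 3.2. Bias Results

THEOREM 2: *For all $n$, $\;E\{V_n^F\}=V=R_T+\frac pqR_s$.*

**Proof:** By definition $V=E\{G_1\}$, and $E\{G_1\mid k\}=R_T+kR_s$. ■

THEOREM 3: *For all $n$,*

$$Bias_n^E=\frac1{n+1}\,\frac pq\,R_s.$$

*In particular, the bias tends to zero as $n\to\infty$.*

**Proof:** After the trials are generated, mark one of their visits to $s$ uniformly at random. Let $a$ and $b$ be the numbers of loops before and after the mark in the marked trial. Let $c_1,\dots,c_{n-1}$ be the numbers of loops in the other trials, in order. Given the data, the expected return from the mark is $V_n^E$. Because the mark depends on the data only through the loop counts,

$$E\{V_n^E\}=R_T+E\{b\}R_s.$$

Now take any vector of $n+1$ non-negative integers, with sum $\ell$. It arises as $(a,b,c_1,\dots,c_{n-1})$ in exactly $n$ ways, one for each choice of the marked trial. Each way fixes all $n$ loop counts and one of the $n+\ell$ visits. The probability of the vector is therefore

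$$n\cdot q^np^\ell\cdot\frac1{n+\ell},$$

which is unchanged by permuting its coordinates. Thus all $n+1$ coordinates have the same mean. Their sum is the total number of loops, with mean $np/q$, so $E\{b\}=\frac n{n+1}\frac pq$. Subtracting $E\{V_n^E\}$ from $V$ gives the result. ■

### 3.3. Variance and MSE Results

Let $v=Var(G_1)$ denote the variance of a single return.

THEOREM 4: *For all $n$, $\;MSE_n^F=Var_n^F=v/n$, and*

$$v=Var(r_T)+\frac pq\,Var(r_s)+\frac p{q^2}R_s^2.$$

**Proof:** Given $k$, the return $G_1$ has variance $Var(r_T)+k\,Var(r_s)$ and mean $R_T+kR_s$. Adding the mean of the former to the variance of the latter gives $v$. The estimate $V_n^F$ is an unbiased average of $n$ independent such returns. ■

THEOREM 5: *With $\theta=E\{k/(k+1)\}$, which lies between 0 and 1,*

$$Var_1^E=Var(r_T)+\left[\frac p{3q}-\frac\theta6\right]Var(r_s)+\frac14\frac p{q^2}R_s^2.$$

**Proof:** Here $V_1^E=r_T+\sum_{j=1}^k\frac j{k+1}r_j$. The weights $\frac j{k+1}$ sum to $\frac k2$, and their squares sum to $\frac k3-\frac k{6(k+1)}$. Condition on $k$ as before. ■

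Replacing $\theta$ by 1 and by 0 gives Singh and Sutton's lower and upper bounds.

COROLLARY 5a: $Var_1^E\le MSE_1^E\le MSE_1^F=Var_1^F$.

**Proof:** Adding the squared bias to $Var_1^E$ changes the coefficient $\frac14$ to $\frac{1+p}4$. Each term is still at most the corresponding term of $v$. ■

We come now to the crossover.

THEOREM 6: *There is a finite constant $C$ such that, for all $n$,*

$$Var_n^E\ \ge\ (1+p)\frac vn-\frac C{n^2}.$$

**Proof:** First consider one trial. Let $D_j=G_j-V$ for $j\le K$, and let $D_j=0$ for $j>K$. Given that the $j^{th}$ visit occurs, and given everything before it, $D_j$ has mean 0 and variance $v$. For $h\le j$, the difference $D_h-D_j$ is then reward that has already been received. Hence $E\{D_j\}=0$ and

$$E\{D_hD_j\}=E\{D_j^2\}=v\Pr(K\ge j)\qquad (h\le j).$$

Define

$$X=q\sum_jD_j\qquad\text{and}\qquad U=qK-1.$$

The sum converges in mean square, because $E\{D_j^2\}$ decays geometrically. Thus $X$ and $U$ both have mean zero, and

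$$E\{X^2\}=q^2v\sum_{h,j\ge1}\Pr(K\ge h,\,K\ge j)=q^2v\,E\{K^2\}=(1+p)v. \tag{1}$$

Now let $\bar X$ and $\bar U$ be the averages of $X$ and $U$ over the $n$ trials. By the definition of the estimate,

$$V_n^E-V=\frac{\bar X}{1+\bar U},\qquad\text{where } 1+\bar U\ge q>0. \tag{2}$$

For $u>-1$, the convex function $(1+u)^{-2}$ lies above its tangent line $1-2u$. Therefore

$$MSE_n^E\ \ge\ E\{\bar X^2\}-2E\{\bar X^2\bar U\}\ =\ \frac{(1+p)v}n-\frac{2E\{X^2U\}}{n^2}. \tag{3}$$

The equality holds because the trials are independent and the variables are centered, so that $E\{X_iX_{i'}U_{i''}\}=0$ unless $i=i'=i''$. All these expectations are finite, because $E\{X^2\mid k\}$ is a polynomial in the geometric variable $k$.

Finally, $(Bias_n^E)^2\le pv/n^2$ by Theorems 3 and 4.[3] Subtracting this from (3) proves the theorem, with $C=2E\{X^2U\}+pv$. ■

COROLLARY 6a: *For some finite $N$ and all $n\ge N$,*

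$$MSE_n^E\ \ge\ Var_n^E\ \ge\ Var_n^F\ =\ MSE_n^F.$$

*If $pv>0$, then the middle inequality can be taken to be strict.*

**Proof:** If $p=0$, the two estimates coincide. If $v=0$, then $Var_n^F=0$. Otherwise, take any $N>C/(pv)$. ■

### 3.4. Summary

This completes the proof. Table 1 shows where each part of Singh and Sutton's comparison has been established.

*Table 1.* Correspondence of Results

| Property | Singh & Sutton | This paper | Argument |
|---|---|---|---|
| First-visit is reduced-ML | Theorem 5 | Theorem 1 | Telescoping |
| First-visit bias | Theorem 6 | Theorem 2 | Definition |
| Every-visit bias | Theorem 7, Corollary 7a | Theorem 3 | Symmetry |
| First-visit variance and MSE | Theorem 8, Corollary 8a | Theorem 4 | Conditioning on $k$ |
| One-trial comparison | Theorem 9, Corollary 9a | Theorem 5, Corollary 5a | Conditioning on $k$ |
| Crossover | Theorem 10, Corollary 10a | Theorem 6, Corollary 6a | Tangent line |

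## 4. Conclusions

Each of the two costs of counting repeated visits has a simple cause. The bias arises because choosing a visit cuts $n$ trials into $n+1$ pieces. The extra variance arises because any two returns from one trial share the whole of the later return, which inflates the variance by the factor $E\{K^2\}/E\{K\}^2=1+p$.

Because the proof uses an inequality valid for every $n$, it gives more than the original statement. Evaluating its one constant shows that $N=2/p+19$ always suffices (Appendix A.1), and an example shows that the order $1/p$ cannot be improved (Appendix A.2). The bound of Theorem 6 is also exact up to $O(1/n^2)$ (Appendix A.3).

On the other hand, our analysis, like the original, concerns undiscounted Monte Carlo estimates. We have not revisited the convergence of TD($\lambda$), and we make no claim about the relative efficiency of the two traces when $\lambda<1$.

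## Appendix A: Further Analytical Results

### A.1. An Explicit Bound on the Crossover

THEOREM 7: *If $p>0$, then $Var_n^E\ge Var_n^F$ for all $n\ge 2/p+19$.*

**Proof:** We evaluate $E\{X^2U\}$. Let $\mu=p/q$. Because $X/q=\sum_{j=1}^k jr_j+K(r_T-V)$,

$$q^{-2}E\{X^2\mid k\}=K^2\,Var(r_T)+\Big(\sum_{j=1}^kj^2\Big)Var(r_s)+\Big(\tfrac14K^2k^2-\mu K^2k+\mu^2K^2\Big)R_s^2.$$

The binomial coefficients $B_m=\binom km$ satisfy $E\{B_m\}=\mu^m$ and $KB_m=(m+1)(B_m+B_{m+1})$. Since $q(1+\mu)=1$, it follows that $E\{B_mU\}=m\mu^m$. We apply this to the expansions

$$\begin{aligned}
K^2&=1+3B_1+2B_2, & \textstyle\sum_{j=1}^kj^2&=B_1+3B_2+2B_3,\\
K^2k&=4B_1+10B_2+6B_3, & \tfrac14K^2k^2&=B_1+7B_2+12B_3+6B_4.
\end{aligned}$$

The coefficients of $Var(r_T)$, $Var(r_s)$, and $R_s^2$ in $q^{-2}E\{X^2U\}$ are then, respectively,

$$3\mu+4\mu^2,\qquad \mu(1+6\mu+6\mu^2),\qquad \mu(1+\mu)(1+9\mu+10\mu^2).$$

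Substituting $\mu=p/q$,

$$E\{X^2U\}=(3p+p^2)\,Var(r_T)+(1+4p+p^2)\,\frac pq\,Var(r_s)+(1+7p+2p^2)\,\frac p{q^2}R_s^2.$$

This is at most $(1+9p)v$. Hence $C\le(2+19p)v$, and Theorem 6 gives

$$Var_n^E-Var_n^F\ \ge\ \frac vn\left[p-\frac{2+19p}n\right].\qquad\blacksquare$$

### A.2. The Order $1/p$ Is Necessary

Let $r_T=0$, and let $r_s=\pm1$ with equal probability. Then $V=0$, both estimates are unbiased, and $\bar X=0$ unless some trial contains a loop. If one does, there are at least $n+1$ visits, so $1+\bar U\ge q(1+1/n)$. For $0<p\le\frac14$ and $n\le\frac1{2p}$, this is at least $(1-p)(1+2p)\ge1+p/2$. By (1) and (2),

$$Var_n^E\ \le\ \frac{1+p}{(1+p/2)^2}\,\frac vn\ <\ Var_n^F.$$

Thus every-visit MC can remain strictly better, in both variance and MSE, for all $n\le\frac1{2p}$.

### A.3. A Matching Upper Bound

For $1+u\ge q$, the error in the tangent line is

$$\frac1{(1+u)^2}-(1-2u)=u^2\left[\frac1{(1+u)^2}+\frac2{1+u}\right]\le\frac{3u^2}{q^2}.$$

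The two sides of the inequality in (3) therefore differ by at most $3q^{-2}E\{\bar X^2\bar U^2\}$. By independence,

$$E\{\bar X^2\bar U^2\}=\frac{E\{X^2U^2\}+(n-1)\left(E\{X^2\}E\{U^2\}+2E\{XU\}^2\right)}{n^3}=O(1/n^2).$$

Hence both $MSE_n^E$ and $Var_n^E$ equal $(1+p)v/n+O(1/n^2)$.

## Notes

1. In the notation of (2), that series is in effect an expansion in powers of $\bar U$. It diverges in general when $\bar U>1$, an event of positive probability whenever $p>0$, so taking expectations term by term needs further justification. The tangent-line inequality holds on every outcome.
2. This proof combines two known observations. The ML estimate is the fixed point of batch TD(0) (Sutton, 1988), and TD errors telescope along a trial, as in Singh and Sutton's Theorem 1. A closely related identity for transition counts is equation (3) of Bouzebda and Trevezas (2026).
3. A reader who wants only the crossover does not need the exact bias. Multiplying (2) by $1+\bar U$ and taking expectations gives $Bias_n^E=Cov(V_n^E,\bar U)$, an identity due to Hartley and Ross (1954). Since $Var(\bar U)=p/n$, the Cauchy–Schwarz inequality gives $MSE_n^E\le(1+p/n)Var_n^E$, which together with (3) suffices.
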